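# Double-estimation-friendly inference when the correct model varies between observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two models can both be wrong without ever being wrong about the same observation. A test of the conditional independence of $X$ and $Y$ given $Z$ is double-estimation-friendly (DEF) if it is valid whenever a sparse linear model holds for $X$ or holds for $Y$. Such tests detect partial correlations of order $n^{-1/2}$. We ask what can be detected if each observation need only obey one of the two models, with no restriction on which.

For a Gaussian design with an intercept, $p$ covariates and sparsity $s$, the detection boundary is $n^{-1/4}+(s\log p/n)^{1/3}$. When the first term dominates we find the exact power envelope, which is the power of a correlation test between *squared* residuals. We also show that the parametric rate survives precisely when, up to logarithms, the numbers of observations violating the two models have product at most $n^{3/2}$.

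## 1. Introduction

Shah and Bühlmann (2019) showed that the $t$-test, and a regularised partial correlation $T_{\rm DEF}$ in high dimensions, are valid for the null $X\perp\!\!\!\perp Y\mid Z$ if either the $X$-model or the $Y$-model is linear. The analyst need not know which model is correct, but the same one must be correct throughout the sample. We study the cost of dropping this requirement.

**Two models that take turns.** Suppose a dose follows a protocol for some patients, while for the others the outcome is well understood, and we cannot tell the two groups apart. Under the null, the product of the two regression errors still has mean zero for every patient. One might therefore expect DEF inference to carry over. It does not, because the regression coefficients have to be learnt.

To formalise this, take data $(\mathbf Y,\mathbf X,\mathbf Z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times p}$ and fix $M>105$. For sets $A,B\subseteq\{1,\dots,n\}$, which may depend on $\mathbf Z$, consider the following conditions.

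* **(X1)** There are an $s$-sparse $\beta^X$ and $\sigma_X>0$ such that, given $\mathbf Z$, each $\varepsilon^X_i:=X_i-Z_i^T\beta^X$ with $i\notin A$ has mean zero, variance $\sigma_X^2$ and eighth moment at most $M\sigma_X^8$.
* **(Y1)** The same holds with $Y$ and $B$ in place of $X$ and $A$.

The null hypothesis $H(\eta)$ states that the $2n$ variables $X_i,Y_i$ are independent given $\mathbf Z$, and that (X1) and (Y1) hold for some $A,B$ with
$$A\cap B=\emptyset,\qquad |A|\,|B|\le\eta n^2 .$$
Apart from regularity conditions, $H(0)$ is the DEF null. In $H:=H(1)$ the correct model varies freely.

We measure power where both models fit perfectly. Under the alternative $P_\rho$, both regressions are $s$-sparse and linear, and the error pairs are i.i.d. centred bivariate normal with correlation $\rho$, independently of $\mathbf Z$. We write $P^0_\rho$ for the case of zero coefficients and unit variances. In the *Gaussian design*, the first column of $\mathbf Z$ consists of ones and the other entries are i.i.d. standard normal.

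Throughout, $\alpha\in(0,1/2)$, $z_\alpha$ is the upper $\alpha$ normal quantile, and $a\ll b$ means $a/b\to0$. A test has *level $\alpha$* if its largest null rejection probability, for the given design, has upper limit at most $\alpha$. We work in the usual sparsity regime for the debiased Lasso, and set
$$d:=s\log(np)=o(\sqrt n),\qquad b_n:=n^{-1/4}+(d/n)^{1/3}.$$

Our main result is that the detection boundary for $H(\eta)$ in high dimensions is
$$|\rho|\asymp n^{-1/2}+\min(\eta,\,b_n),\tag{1}$$
up to logarithmic factors multiplying $\eta$. For $H$ itself there is no logarithmic gap.

### 1.1 Relation to double robustness

It is well known that the bias of a doubly robust score is an integrated product of two errors (see Bang and Robins, 2005; Smucler et al., 2019). The bias therefore vanishes if the errors have disjoint supports. This does not answer our question, since a model fitted to data that partly violate it is generally wrong everywhere.

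Existing inference under misspecification requires one regression to be consistently estimated over the whole population (Zhu and Bradic, 2018; Dukes et al., 2020; Bonvini et al., 2024; van der Laan et al., 2024). The local permutation bounds of Chen, Hore and Barber (2026) have a product form within each bin, but concern smoothness in $Z$ and not regression models. Under $H$, neither regression need be identifiable.

### 1.2 Other related work

The statistic $T_{\rm DEF}$ is due to Ren et al. (2015) and Shah and Bühlmann (2018, 2019). Hiding a latent variable in the fine structure of $Z$ is an idea of Shah and Peters (2020).

Our test exploits a rank constraint of the kind familiar in latent class models (Allman et al., 2009; Kasahara and Shimotsu, 2014). It removes nuisance parameters by minimisation, as in Stock and Wright (2000). Here, however, the low-rank matrix varies with a high-dimensional covariate and the alternative is nearly singular. The exponent $1/4$ is related to slow rates in normal mixtures (Chen and Chen, 2003). We know of no precedent for the exponent $1/3$.

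For small $A$ and $B$, our null is a form of cellwise contamination (Alqallaf et al., 2009; Loh and Tan, 2018). Like Luo and Gao (2024), we ask what protection costs when the data are in fact clean.

### 1.3 Organisation of the paper

Section 2 gives limits that apply even in low dimensions and constructs our test. Section 3 establishes (1) and treats designs without an intercept. Section 4 is a discussion, and proofs are in the appendix.

## 2. Low dimensions

### 2.1 Limits on power

**Example 1.** Fix signs $U_i$. With independent standard normal $\xi_i,\xi_i'$, let
$$X_i=aU_i+\sqrt{1-a^2}\,\xi_i,\qquad Y_i=aU_i+\sqrt{1-a^2}\,\xi_i'.$$
The $X$-model with intercept $a$ holds where $U_i=1$, and the $Y$-model with intercept $-a$ holds where $U_i=-1$. This law is therefore in $H$. Yet if the signs are drawn by fair coin tosses, $(X_i,Y_i)$ has the same moments up to order three as under $P^0_{a^2}$.

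A correlation between residuals is thus not by itself evidence against $H$. The next result says how much evidence remains.

**Theorem 1.** *Suppose $\mathbf Z$ contains a column of ones and $\sqrt n\rho^2\to t\in[0,\infty)$. Every level $\alpha$ test of $H$ has power at most $\Phi(t-z_\alpha)+o(1)$ against $P^0_\rho$.*

Under $P_\rho$ the squared errors have correlation $\rho^2$, so this is the power of a correlation test between squared residuals. All of this power comes from the assumption of constant variance.

**Theorem 2.** *Suppose $\mathbf Z$ contains a column of ones, and enlarge $H$ by letting $\sigma_X$ and $\sigma_Y$ vary between observations. If $\rho\log n\to0$, every level $\alpha$ test has power at most $\alpha+o(1)$ against $P^0_\rho$.*

### 2.2 A test based on a rank constraint

Let $h(x)=(1,\,x,\,(x^2-1)/\sqrt2)^T$, with coordinates indexed by $0,1,2$. For matrices we use the Frobenius inner product and norm.

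Let $P$ and $Q$ be the projections orthogonal to the values of $\mathbb Eh(X_i)$ and $\mathbb Eh(Y_i)$ prescribed by the two models. Under $H$, whichever model is correct for observation $i$,
$$P\,\mathbb E\{h(X_i)h(Y_i)^T\mid\mathbf Z\}\,Q=0.$$
Under $P^0_\rho$ the middle matrix is $D:=\operatorname{diag}(1,\rho,\rho^2)$. This has full rank, so the identity fails for all $P,Q$.

We need a contrast that exposes this failure. It should stay close to $E:=\operatorname{diag}(0,0,1)$ unless moving away gains signal, because variation with $(P,Q)$ is costly when we search over the unknown coefficients.

**Lemma 3.** *Let $P,Q$ be rank two orthogonal projections on $\mathbb R^3$, let $0<|\rho|\le1$, and set*
$$W=W(P,Q,\rho):=PEQ+\frac{11\,PDQ}{\max(|\rho|,\|PDQ\|)}.$$
*Then $\|W-E\|\le12$ and $\langle W,D\rangle\ge\rho^2+|\rho|\,\|W-E\|^2/144$.*

The test is defined as follows, in any dimension.

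1. On the first $m\le n/2$ observations, regress $X$ and $Y$ on $Z$ by the square-root Lasso (Belloni et al., 2011). Use the penalty $K\sqrt{\log(mp)/m}$, where $K$ is a sufficiently large constant. Record the coefficients $\hat\beta^X,\hat\beta^Y$, the root mean squared residuals $\hat\sigma_X,\hat\sigma_Y$ and the uncentred residual correlation $\hat\rho$. Accept if any of the last three vanishes.
2. For the other $N=n-m$ observations, set $x_i=(X_i-Z_i^T\hat\beta^X)/\hat\sigma_X$, and define $y_i$ likewise.
3. Let $\vartheta=(\beta,v,\beta',v')$, with $\beta,\beta'$ $s$-sparse and $v,v'\ge0$. Set $a_i=Z_i^T(\beta-\hat\beta^X)/\hat\sigma_X$, and let $P_i$ be the projection orthogonal to $(1,\,a_i,\,(a_i^2+v-1)/\sqrt2)^T$. Define $b_i$ and $Q_i$ likewise from $(\beta',v')$ and the $Y$-regression. Compute
$$c_i=h(x_i)^TW(P_i,Q_i,\hat\rho)\,h(y_i),\qquad T(\vartheta)=\frac{\sum_ic_i}{\{\max(N,\sum_ic_i^2)\}^{1/2}}.$$
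4. Reject if $\inf_\vartheta T(\vartheta)>z_\alpha$ and all $|x_i|,|y_i|$ are at most $\log n$.

**Theorem 4.** *For any design, and any $s$ and $p$, this test has level $\alpha$ for $H$.*

No moment or tail condition is placed on the variables that violate their model.

## 3. High dimensions

### 3.1 The detection boundary

**Theorem 5.** *Consider the Gaussian design.*

(i) *With $m=\lfloor n/2\rfloor$, the test of Section 2.2 has power tending to one against $P_\rho$ whenever $|\rho|\gg b_n$.*

(ii) *If $d=o(n^{1/4})$, $m=\lceil n^{7/8}d^{1/2}\rceil$ and $\sqrt n\rho^2\to t\in(0,\infty)$, its power is at least $\Phi(t-z_\alpha)-o(1)$. The bound of Theorem 1 is therefore attained.*

(iii) *If $s\ge2$, $p\ge\max(n,s^3)$ and $|\rho|\ll b_n$, every level $\alpha$ test of $H$ has power at most $\alpha+o(1)$ against $P^0_\rho$.*

To see where the exponent $1/3$ comes from, let $\Gamma_{jk}$ be the conditional covariance of $h_j(X)$ and $h_k(Y)$. For a mixture of null laws with common regression parameters, the rank constraint reads $\Gamma_{11}\Gamma_{22}=\Gamma_{12}\Gamma_{21}$. To imitate the alternative, the left side should be about $\rho^3$. Each factor on the right can be of size $\sqrt{d/n}$ without being noticed, provided it varies along an unknown sparse direction. Imitation is therefore possible until $|\rho|^3\asymp d/n$.

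### 3.2 The regularised partial correlation

When violations are less frequent, $T_{\rm DEF}$ itself can be used. Write $\|w\|_n=\|w\|_2/\sqrt n$, $q=\sqrt{\log(np)/n}$ and $\lambda=Kq$. In this subsection $\hat\beta^X$ minimises $\|\mathbf X-\mathbf Z\beta\|_n+\lambda\|\beta\|_1$ on the whole sample, with residual $\mathbf R^X$ and $\hat\sigma_X=\|\mathbf R^X\|_n$. The same notation applies to $Y$, and
$$T_{\rm DEF}=\frac{(\mathbf R^X)^T\mathbf R^Y}{\sqrt n\,\hat\sigma_X\hat\sigma_Y}.$$

We use two diagnostics. Let $\mathcal E$ be the event that, in both regressions, $\hat\sigma>0$ and $\max_i|R_i|\le2\hat\sigma\sqrt{\log n}$. Let $\Delta$ be the larger, over the two regressions, of $\lambda/\hat\sigma$ times the $\ell_1$-norm of $\hat\beta$ outside its $s$ largest entries in absolute value.

We assume that, for a constant $\kappa\ge1$, the following hold with probability tending to one.

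* **(Z1)** $\max_j\sum_iZ_{ij}^4\le\kappa n$.
* **(Z2)** $\|\delta\|_2\le\kappa(\|\mathbf Z\delta\|_n+q\|\delta\|_1)$ for all $\delta$.
* **(Z3)** $\|\mathbf Z_I\delta\|_n\le\kappa\big(\sqrt{|I|\log(n)/n}\,\|\delta\|_2+q\|\delta\|_1\big)$ for all $\delta$ and all sets of rows $I$.

Dalalyan and Thompson (2019) use similar conditions for the Lasso with outliers. The Gaussian design satisfies them (Section A.5).

**Theorem 6.** *Assume (Z1)–(Z3), and let $K$ and then $K'$ be sufficiently large in terms of $\kappa$ and $M$.*

(i) *Under $H$ with $\max(|A|,|B|)=o(n^{3/4}/\log n)$, we have $\mathbb P(\mathcal E,\ |T_{\rm DEF}|>z_{\alpha/2})\le\alpha+o(1)$.*

(ii) *Suppose $\bar\eta:=\eta\log^2n\to0$. The test that rejects when $\mathcal E$ occurs and*
$$|T_{\rm DEF}|>z_{\alpha/2}+K'\sqrt n\,(\bar\eta+\bar\eta^{1/4}\Delta)$$
*has level $\alpha$ for $H(\eta)$.*

(iii) *The test in (ii) has power tending to one against $P_\rho$ if $|\rho|\gg n^{-1/2}+\bar\eta$. If $\bar\eta=o(n^{-1/2})$ and $\sqrt n\rho\to t$, its power tends to that of the oracle $t$-test, $\Phi(t-z_{\alpha/2})+\Phi(-t-z_{\alpha/2})$.*

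So after a check for extreme residuals, $T_{\rm DEF}$ tolerates almost $n^{3/4}$ violations of each model. The familiar limit for arbitrary corruption of whole rows is $n^{1/2}$. We can now state (1) precisely.

**Corollary 7.** *Consider the Gaussian design with $s\ge2$ and $p\ge\max(n,s^3)$, and let $\eta\in[0,1]$. Some level $\alpha$ test of $H(\eta)$ has power tending to one against $P_\rho$ whenever*
$$|\rho|\gg n^{-1/2}+\min(\eta\log^2n,\ b_n).$$
*Every level $\alpha$ test has power at most $\alpha+o(1)$ against $P^0_\rho$ whenever*
$$|\rho|\ll n^{-1/2}+\min(\eta/\log n,\ b_n).$$

### 3.3 Designs without an intercept

Example 1 relies on the intercept. Removing it improves the boundary, but only to the estimation rate of the Lasso.

**Theorem 8.** *Let all entries of $\mathbf Z$ be i.i.d. standard normal, with $p\ge\max(n,s^3)$. Then the conclusions of Theorem 5(i) and (iii) hold with $\sqrt{d/n}$ in place of $b_n$.*

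## 4. Discussion

Not knowing which model is correct costs no local power when the answer is the same for all observations. When the answer varies freely, the boundary rises from $n^{-1/2}$ to $b_n$.

This also limits confidence intervals. Suppose an interval covers $\theta$ with asymptotic probability $1-\alpha$, uniformly over laws for which $(\mathbf Y-\theta\mathbf X,\mathbf X,\mathbf Z)$ obeys $H$. In the setting of Theorem 5(iii), it contains both $0$ and $\rho$ with $P^0_\rho$-probability at least $1-2\alpha-o(1)$.

Several points remain open. Corollary 7 leaves a factor $\log^3n$ in the term involving $\eta$. Our power results concern Gaussian errors, and the rank constraint gives nothing when $X$ is binary. Finally, the test of Section 2.2 searches over supports, and we do not know whether $b_n$ is attainable in polynomial time.

## Appendix A. Proofs

Implicit constants may depend on $M$, $\kappa$ and $K$.

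### A.1 Proofs of Theorems 1 and 2

Let $\gamma$ be the standard normal law. Densities and $L^r$ norms are taken with respect to $\gamma^2=\gamma\otimes\gamma$. In this subsection $h=(h_0,\dots,h_k)^T$ with $k\in\{1,2\}$, and $e_0,\dots,e_k$ is the standard basis. Put
$$C(F)=\int h(x)h(y)^TF\,d\gamma^2.$$
Fix a bounded vector function $g$ with $g_0=1$ and $\int gh^Td\gamma=I$. For $j\ge1$ we may take $g_j$ in the span of the functions $h_l1_{[-1,1]}$.

**Lemma 9.** *There is $c\in(0,1)$, depending only on $M$, with the following property. Let $\pi_X,\pi_Y\in(0,1/2]$, and let $f$ be a density with $\|f-1\|_\infty\le c\min(\pi_X,\pi_Y)$. Suppose*
$$C(f)=\mu\nu^T-(\mathbf a-\mu)(\mathbf b-\nu)^T,\tag{2}$$
*where all four vectors have leading entry one, $\|\mathbf a-e_0\|\le c\pi_X$ and $\|\mathbf b-e_0\|\le c\pi_Y$.*

*Then $f$ is a mixture of product laws. These are labelled $A$ with probability $\pi_X$, labelled $B$ with probability $\pi_Y$, and otherwise unlabelled. Unless the label is $A$, the first factor has $\mathbb Eh(X)=\mathbf a$ and standardised eighth moment at most $M$. The same holds for the second factor, with $B$ and $\mathbf b$.*

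*Proof.* We have $\mu=C(f)e_0$ and $\nu=C(f)^Te_0$. Hence $\mathbf a'=\mathbf a+(\mu-\mathbf a)/\pi_X$ and $\mathbf b'=\mathbf b+(\nu-\mathbf b)/\pi_Y$ are within $O(c)$ of $e_0$. Equation (2) becomes
$$C(f)=(1-\pi_X-\pi_Y)\,\mathbf a\mathbf b^T+\pi_X\,\mathbf a'\mathbf b^T+\pi_Y\,\mathbf a\mathbf b'^T.$$
Let $\Pi_xF=g(x)^T\int h(x')F(x',y)\,d\gamma(x')$, and define $\Pi_y$ likewise. These operators are bounded on $L^\infty$ and fix constants. Thus $f=g(x)^TC(f)g(y)+f_1+f_2$, where
$$f_1=(I-\Pi_x)f,\qquad f_2=(I-\Pi_y)\Pi_xf$$
are both $O(\|f-1\|_\infty)$. Moreover $\int h(x)f_1\,d\gamma(x)=0$ for each $y$, and $\int h(y)f_2\,d\gamma(y)=0$ for each $x$.

So $f$ is the mixture, with weights $1-\pi_X-\pi_Y$, $\pi_X$ and $\pi_Y$, of
$$g(x)^T\mathbf a\mathbf b^Tg(y),\qquad g(x)^T\mathbf a'\mathbf b^Tg(y)+\frac{f_2}{\pi_X},\qquad g(x)^T\mathbf a\mathbf b'^Tg(y)+\frac{f_1}{\pi_Y}.$$
Each integrates to one and is uniformly $1+O(c)$. The first is a product law with the required moments. Under the second, $\mathbb E\{h(Y)\mid X\}=\mathbf b$, and conditioning on $X$ writes it as a mixture of product laws. For the third, condition on $Y$.

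Every factor that is required to obey a model has density $1+O(c)$. Its standardised eighth moment is therefore $105+O(c)\le M$. ∎

**From the lemma to a lower bound.** Suppose the pairs $(X_i,Y_i)$ are independent given $\mathbf Z$, with densities satisfying the lemma for $k=2$ and fixed $\pi_X,\pi_Y$. The vector $\mathbf a$ prescribes the mean $\mathbf a_1$ and the variance $1+\sqrt2\,\mathbf a_2-\mathbf a_1^2$. Suppose this mean is an $s$-sparse linear function of $Z_i$ and this variance is constant, and likewise for $\mathbf b$.

Draw the labels and mixture components using auxiliary variables independent of $\mathbf Z$. Given these variables, the law of the data is in $H$. A level $\alpha$ test therefore rejects with probability at most $\alpha+o(1)$.

**Truncation.** Let $\mathcal K=\{|x|,|y|\le10\sqrt{\log n}\}$, and put
$$F^\flat=F1_{\mathcal K}+g(x)^TC(F1_{\mathcal K^c})g(y).$$
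The map $F\mapsto F^\flat$ is linear and $C(F^\flat)=C(F)$. By Hölder's inequality,
$$\|F^\flat-F\|_2\lesssim n^{-10}\|F\|_4,\qquad \|F^\flat\|_\infty\le\sup_{\mathcal K}|F|+O(n^{-10}\|F\|_4).\tag{3}$$
By Mehler's formula, the density $f_\rho$ of a pair under $P^0_\rho$ satisfies
$$\|f_\rho-1-\rho xy-\rho^2h_2(x)h_2(y)\|_2=O(|\rho|^3)\quad\text{as }\rho\to0.\tag{4}$$

*Proof of Theorem 1.* Let $f=1+(\rho xy)^\flat$, so that $\|f-1\|_\infty\lesssim|\rho|\log n\to0$. Lemma 9 applies with $k=2$, $\pi_X=\pi_Y=1/2$, $\mu=\nu=e_0$ and
$$\mathbf a=e_0+|\rho|^{1/2}e_1,\qquad\mathbf b=e_0-\operatorname{sgn}(\rho)|\rho|^{1/2}e_1.$$
By (3) and (4), $f_\rho/f=1+\rho^2w_n$, where $w_n\to h_2(x)h_2(y)$ in $L^2$. Under $f$, the log-likelihood ratio of the sample therefore converges to $\mathcal N(-t^2/2,t^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

*Proof of Theorem 2.* Take $k=1$ and $f=1+(f_\rho-1)^\flat$. Then $C(f)=\operatorname{diag}(1,\rho)$. Also $\|f_\rho\|_4=O(1)$ and $\sup_{\mathcal K}|f_\rho-1|\lesssim|\rho|\log n$. Lemma 9 applies with the same choices as above, and now gives a mixture of laws in the enlarged null. By (3), the total variation distance between the two samples is $O(n^{-9})$. ∎

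### A.2 Proof of Lemma 3

Write $D=|\rho|\Lambda+\rho^2E$, where $\Lambda=\operatorname{diag}(1/|\rho|,\operatorname{sgn}\rho,0)$, and let $J=P\Lambda Q$.

The range of $P$ meets the plane spanned by $e_0,e_1$ in at least a line. It therefore has an orthonormal basis $u_1,\ u_2\sin\phi+e_2\cos\phi$, where $u_1,u_2$ is an orthonormal basis of that plane. Choose $v_1,v_2,\psi$ in the same way for $Q$, and set $L_{jk}=u_j^T\Lambda v_k$. In these bases,
$$J=\operatorname{diag}(1,\sin\phi)\,L\operatorname{diag}(1,\sin\psi),\qquad PEQ=\operatorname{diag}(0,\cos\phi\cos\psi).$$

The singular values of $L$ are $1/|\rho|$ and $1$. Its rows and columns thus have norm at least one, so
$$\max(\sin^2\phi,\sin^2\psi)\le\|J\|^2,\qquad\|E-PEQ\|^2=1-\|PEQ\|^2\le2\|J\|^2.\tag{5}$$
Also $|L_{22}|\le1/|\rho|=|\det L|$, so
$$|\langle J,E\rangle|\le|L_{22}\sin\phi\sin\psi|\le|\det J|\le\|J\|^2/2,$$
where the determinant is that of the $2\times2$ matrix above. Consequently
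$$\langle PEQ,D\rangle=|\rho|\langle J,E\rangle+\rho^2\|PEQ\|^2\ge\rho^2-\tfrac52|\rho|\|J\|^2.$$

Let $w=\|PDQ\|/|\rho|$ and $\bar w=\min(w,1)$. By a dimension count, $D$ maps some unit vector in the range of $Q$ into the range of $P$. Hence $w\ge|\rho|$, and $\|J\|\le w+|\rho|\le2w$. We also have $\langle PEQ,D\rangle\ge-|\rho|w\ge\rho^2-2|\rho|w$. Using the first bound when $w\le1$ and the second otherwise,
$$\langle PEQ,D\rangle\ge\rho^2-10|\rho|w\bar w.$$
The second term of $W$ contributes $11|\rho|w\bar w$, so $\langle W,D\rangle\ge\rho^2+|\rho|\bar w^2$. Finally, by orthogonality and (5),
$$121\bar w^2\le\|W-E\|^2\le121\bar w^2+\min(1,8w^2)\le144\bar w^2.\tag{6}$$
Both claims follow. ∎

### A.3 Proof of Theorem 4

Condition on $\mathbf Z$ and the first $m$ observations. Take the true parameter
$$\vartheta=(\beta^X,\ \sigma_X^2/\hat\sigma_X^2,\ \beta^Y,\ \sigma_Y^2/\hat\sigma_Y^2).$$
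Then $P_i\,\mathbb Eh(x_i)=0$ for $i\notin A$, and $Q_i\,\mathbb Eh(y_i)=0$ for $i\in A$. Call $x_i$ the *modelled* variable in the first case, and $y_i$ in the second.

Call $i$ *wild* if its modelled variable has second moment above $2\log^2n$. By the Paley–Zygmund inequality, that variable then exceeds $\log n$ in absolute value with probability at least $1/(32\sqrt M)$. If more than $\log n$ indices are wild, the last condition in step 4 fails with probability tending to one. So suppose there are at most $\log n$ wild indices. On rejection they contribute $O(\log^5n)$ to $\sum c_i$.

For the other indices, let $c_i'=c_i$ if the unmodelled variable is at most $\log n$ in absolute value, and $c_i'=0$ otherwise. The $c_i'$ are independent and centred, with $\mathbb Ec_i'^4\lesssim\log^{16}n$. Rejection implies
$$\sum c_i'\ge z_\alpha\Big\{\max\Big(N,\sum c_i'^2\Big)\Big\}^{1/2}-O(\log^5n).$$
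Let $V=\sum\mathbb Ec_i'^2$. Chebyshev's inequality gives $\sum c_i'^2=V+o_P(N)$. By Lyapunov's theorem, every subsequential limit of $\sum c_i'/\sqrt{\max(N,V)}$ is centred normal with variance at most one. This holds along any sequence of conditional null laws, which proves the result. ∎

### A.4 Proof of Theorem 5

**Parts (i) and (ii).** Let $r=\sqrt{d/m}$, and for now assume only that $|\rho|\gg r$. Apply Lemma 10 below to the first $m$ observations, with $A=\emptyset$. It shows that, for both regressions,
$$\|\hat\beta-\beta\|_2/\sigma+|\hat\sigma/\sigma-1|+|\hat\rho-\rho|=O_P(r).$$
Given these observations and $\mathbf Z$, the pair $(x_i,y_i)$ is normal with correlation $\rho$. Denote its means by $m_i,m_i'$ and its standard deviations by $\varsigma,\varsigma'$. The standard deviations are $1+O_P(r)$. The means are uniformly $o_P(1)$, and their squares have average $O_P(r^2)$.

Let $H_i=h(x_i)h(y_i)^T$, let $C_i$ be its conditional mean, and let $\hat D=\operatorname{diag}(1,\hat\rho,\hat\rho^2)$. Direct calculation gives
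$$\langle E,C_i\rangle=\rho^2\varsigma^2\varsigma'^2+2\rho\varsigma\varsigma'm_im_i'+\tfrac12(m_i^2+\varsigma^2-1)(m_i'^2+\varsigma'^2-1).$$
All entries of $C_i$ are polynomials in these quantities, and $C_i=D$ when the means are zero and the standard deviations are one. Hence
$$\frac1N\sum\|C_i-\hat D\|^2=O_P(r^2),\qquad\frac1N\sum\langle E,C_i-\hat D\rangle=O_P(r|\rho|+r^2).\tag{7}$$

Write $W_i=W(P_i,Q_i,\hat\rho)$ and $G^2=N^{-1}\sum\|W_i-E\|^2$. We claim that, uniformly in $\vartheta$,
$$\frac1N\sum\langle W_i-E,H_i-C_i\rangle=O_P(rG+r^2\log^4n).\tag{8}$$

To prove this, group together the values of $\vartheta$ for which all entries of all $P_i,Q_i$ agree after rounding down to multiples of $n^{-3}$. For fixed supports, a group is determined by the signs of $O(n^4)$ polynomials of degree at most four in $2s+2$ variables. In general, $k$ such polynomials in $l\le k$ variables realise at most $\{O(k/l)\}^l$ sign vectors (Warren, 1968; Pollack and Roy, 1993). There are at most $p^{2s}$ pairs of supports, so there are $e^{O(d)}$ groups.

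The map $(P,Q)\mapsto W$ is $O(1/|\hat\rho|)$-Lipschitz, and $|\hat\rho|\ge1/n$ with probability tending to one. So $W_i$ varies by $O(n^{-2})$ within a group.

Next truncate $H_i$ to the event $|x_i|,|y_i|\le\log n$. With probability tending to one this changes no $H_i$, and it changes their means by $o(1/n)$. The truncated matrices are $O(\log^4n)$ and have bounded second moments. Bernstein's inequality, with a union bound over one representative of each group, gives (8).

Let $\xi_n=N^{-1/2}\sum\langle E,H_i-C_i\rangle$. Decompose
$$c_i=\langle W_i,\hat D\rangle+\langle W_i,C_i-\hat D\rangle+\langle W_i,H_i-C_i\rangle.$$
Lemma 3, (7), (8) and the Cauchy–Schwarz inequality give, uniformly in $\vartheta$,
$$\frac1N\sum c_i\ge\frac{\xi_n}{\sqrt N}+\hat\rho^2+\frac{|\hat\rho|G^2}{144}-O_P(rG+r|\rho|+r^2\log^4n).\tag{9}$$
Since $\|W_i-E\|\le12$, the Cauchy–Schwarz inequality also gives
$$\Big(\frac1N\sum c_i^2\Big)^{1/2}\le\Big(\frac1N\sum\langle E,H_i\rangle^2\Big)^{1/2}+O_P(\sqrt G)=O_P(1).\tag{10}$$

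In both (i) and (ii) we have $r^2=o(|\rho|^3)$ and $r^2=o(n^{-1/2})$. So $r|\rho|$, $r^2/|\rho|$ and $r^2\log^4n$ are all $o(\rho^2)$. Absorbing $rG$ into the quadratic term of (9) gives
$$N^{-1/2}\sum c_i\ge\xi_n+\sqrt N\rho^2\{1-o_P(1)\}+\sqrt N|\rho|G^2/300.$$
Since $\xi_n=O_P(1)$, this and (10) prove (i).

In (ii), $N/n\to1$ and $\xi_n$ converges to $\mathcal N(0,1)$. The first term in the middle of (10) tends to one. For $\vartheta$ with $G>n^{-1/10}$ we have $\sqrt N|\rho|G^2\gtrsim n^{1/20}$, so $T(\vartheta)\to\infty$ uniformly. For the other $\vartheta$, the denominator of $T(\vartheta)$ is $\sqrt N\{1+o_P(1)\}$. The test therefore rejects whenever $\xi_n+t>z_\alpha+o_P(1)$.

**Part (iii).** By Theorem 1 and passage to subsequences, we may assume $n|\rho|^3=o(s\log p)$. Let $S$ be a uniformly random set of $s-1$ non-intercept coordinates, and let
$$\zeta=(s-1)^{-1/2}\sum_{j\in S}Z_{ij}.$$
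With $c$ from Lemma 9, put $a_0=c/4$, $\tau=|\rho|^{1/2}$ and $\tau'=|\rho|^{3/2}/(\sqrt2a_0)$. Define $\mu=e_0$, $\nu=e_0+\tau'\zeta e_2$ and
$$\mathbf a=\Big(1,\ a_0+\tau\zeta,\ \frac{2a_0\tau\zeta+\tau^2(\zeta^2-1)}{\sqrt2}\Big)^T,\qquad\mathbf b=\Big(1,\ -\frac{\rho}{a_0},\ \frac{\tau\tau'}{a_0}\Big)^T.$$
The vector $\mathbf b$ is constant. The vector $\mathbf a$ prescribes an $s$-sparse linear mean and the constant variance $1-a_0^2-\tau^2$.

Let $C(\zeta)$ be the right side of (2). Besides $C_{00}=1$, its non-zero entries are
$$C_{02}=\tau'\zeta,\qquad C_{j1}=\rho\,\mathbf a_j/a_0,\qquad C_{j2}=\tau'(\zeta-\tau/a_0)\,\mathbf a_j\qquad(j=1,2).$$
Taking expectations gives $\mathbb EC(\zeta)=D$ exactly. The entries of $C(\zeta)-D$ are polynomials of degree at most three, with coefficients $O(|\rho|^{3/2})$.

Define
$$f_0=1+\{h(x)^TDh(y)-1\}^\flat,\qquad f_S=f_0+1_{\{|\zeta|\le\log n\}}\big[h(x)^T\{C(\zeta)-D\}h(y)\big]^\flat.$$
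Since $|\rho|\le n^{-1/6}$ eventually, (3) shows that both are uniformly $1+O(|\rho|\log n)$. When $|\zeta|\le\log n$, Lemma 9 applies to $f_S$ with $\pi_X=\pi_Y=1/2$. When $|\zeta|>\log n$, replace $f_S$ by a product of normal laws with the prescribed means and variances. This changes the law of the sample by $o(1)$.

It remains to show that the sample from $f_S$, averaged over $S$, is close in total variation to the sample from $f_\rho$. We compare both with $f_0$. By (3) and (4),
$$n\int(f_\rho-f_0)^2/f_0\,d\gamma^2\lesssim n\rho^6+o(1)\to0.$$

Let $S'$ be an independent copy of $S$. The corresponding $\zeta,\zeta'$ have correlation $\varrho=|S\cap S'|/(s-1)$. A Hermite expansion gives $|\operatorname{Cov}\{F(\zeta),F(\zeta')\}|\le\varrho\operatorname{Var}F(\zeta)$ for square-integrable $F$. Apply this for each $(x,y)$, recalling that $C(\zeta)-D$ is centred. We obtain
$$\Big|\mathbb E_Z\int\frac{(f_S-f_0)(f_{S'}-f_0)}{f_0}\,d\gamma^2\Big|\lesssim|\rho|^3(\varrho+n^{-2}),$$
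where $n^{-2}$ accounts for the truncation of $\zeta$.

The second moment of the averaged likelihood ratio is therefore at most $\{1+o(1)\}\mathbb Ee^{\theta|S\cap S'|}$, with $\theta\lesssim n|\rho|^3/s=o(\log p)$. Hoeffding's (1963) comparison of hypergeometric and binomial laws gives
$$\mathbb Ee^{\theta|S\cap S'|}\le\exp\{s^2e^\theta/(p-1)\}\to1.$$
Both chi-squared divergences thus tend to zero. ∎

### A.5 Proof of Theorem 6

In this subsection $r=\sqrt{d/n}=q\sqrt s$.

**Lemma 10.** *Assume (X1) and (Z1)–(Z3), and let $u=|A|\log(n)/n$. There is a constant $u_0\in(0,1)$ such that, for large $K$ and $u\le u_0$, the following holds with probability tending to one. If $\max_{i\in A}|R^X_i|\le2\hat\sigma_X\sqrt{\log n}$, then $\delta=\beta^X-\hat\beta^X$ satisfies*
$$\sigma_X\le2\hat\sigma_X,\qquad\|\delta\|_2+\|\mathbf Z\delta\|_n\lesssim\hat\sigma_X(r+u),\qquad\lambda\|\delta\|_1\lesssim\hat\sigma_X(r+u)^2.$$

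*Proof.* Drop the index $X$. With probability tending to one, for a constant $C_0=C_0(\kappa,M)$,
$$\|\varepsilon_{A^c}\|_n=\sigma\{1+o(1)\},\qquad\|\mathbf Z_{A^c}^T\varepsilon_{A^c}\|_\infty/n\le C_0\sigma q.\tag{11}$$
For the second bound, symmetrise with an independent copy $\varepsilon'$. By (Z1), the Cauchy–Schwarz inequality and the moment condition, $\max_j\sum_{i\notin A}Z_{ij}^2(\varepsilon_i-\varepsilon_i')^2\lesssim n\sigma^2$ with probability tending to one. Then apply Hoeffding's inequality conditionally on the $|\varepsilon_i-\varepsilon_i'|$.

Let $t=\|\mathbf Z\delta\|_n$. Sparsity gives $\|\beta\|_1-\|\hat\beta\|_1\le2\sqrt s\|\delta\|_2-\|\delta\|_1$. Comparing the objective at $\hat\beta$ and $\beta$ then yields $\lambda\|\delta\|_1\le t+2\lambda\sqrt s\|\delta\|_2$. With (Z2) and $r\to0$, it follows that
$$\|\delta\|_2\le3\kappa t,\qquad q\|\delta\|_1\le2t/K.$$

Take $K\ge8\max(C_0,\kappa)$ and $3\kappa^2\sqrt{u_0}\le1/4$. Then (Z3) gives $\|\mathbf Z_A\delta\|_n\le t/2$, so $\|\mathbf Z_{A^c}\delta\|_n^2\ge3t^2/4$. Outside $A$ we have $R_i=\varepsilon_i+Z_i^T\delta$. Hence
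$$\hat\sigma^2\ge\{1-o(1)\}\sigma^2-\sigma t/2+3t^2/4\ge\sigma^2/4.$$

The KKT conditions give
$$(\mathbf Z\delta)^T\mathbf R/n\le\lambda\hat\sigma\,(2\sqrt s\|\delta\|_2-\|\delta\|_1).$$
By (11), (Z3) and $\|\mathbf R_A\|_n\le2\hat\sigma\sqrt u$, the left side is at least
$$3t^2/4-2C_0\hat\sigma q\|\delta\|_1-2\kappa\hat\sigma\,(u\|\delta\|_2+q\|\delta\|_1).$$
Therefore $3t^2/4+\lambda\hat\sigma\|\delta\|_1/2\lesssim\hat\sigma(r+u)t$, which gives the remaining claims. ∎

**Parts (i) and (ii).** Condition on $\mathbf Z$. Put $u=|A|\log(n)/n$ and $v=|B|\log(n)/n$. By symmetry we may assume $u\le v$, and then $u\to0$. Work on $\mathcal E$, and write
$$x=\frac{\mathbf R^X}{\hat\sigma_X},\qquad y=\frac{\mathbf R^Y}{\hat\sigma_Y},\qquad a=\frac{\mathbf Z\delta^X}{\hat\sigma_X},\qquad b=\frac{\mathbf Z\delta^Y}{\hat\sigma_Y}.$$
Then
$$\sqrt n\,T_{\rm DEF}=\hat\sigma_X^{-1}\sum_{i\notin A}\varepsilon^X_iy_i+a^Ty-\sum_{i\in A}a_iy_i+\sum_{i\in A}x_iy_i.\tag{12}$$

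For the first term, condition on any $\mathbf Y$ with $\max_i|y_i|\le2\sqrt{\log n}$. Then $\sum_{i\notin A}\varepsilon_i^Xy_i/(\sigma_X\sqrt n)$ is asymptotically standard normal by Lyapunov's theorem. Lemma 10 and (11) give $\sigma_X\le\{1+o(1)\}\hat\sigma_X$.

For the middle terms, the KKT conditions for $Y$ and (Z3) give
$$\frac{|a^Ty|}{n}\le\frac{\lambda\|\delta^X\|_1}{\hat\sigma_X}\lesssim(r+u)^2,\qquad\frac1n\Big|\sum_{i\in A}a_iy_i\Big|\le2\sqrt u\,\|a_A\|_n\lesssim(r+u)^2.$$

If $v>u_0$, the last term of (12) is at most $4nu\le4nuv/u_0$ in absolute value. Otherwise Lemma 10 applies to $Y$ as well. Because $A$ and $B$ are disjoint, $y_i=\varepsilon_i^Y/\hat\sigma_Y+b_i$ on $A$. Conditioning on $\mathbf X$ shows that
$$\hat\sigma_Y^{-1}\sum_{i\in A}x_i\varepsilon_i^Y=O_P(\sqrt{nu})=o_P(\sqrt n).$$
By the definition of $\Delta$,
$$\lambda\|\delta^Y\|_1/\hat\sigma_Y\le\lambda\sqrt{2s}\,\|\delta^Y\|_2/\hat\sigma_Y+\Delta\lesssim r(r+v)+\Delta.$$
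So (Z3) yields
$$\frac1n\Big|\sum_{i\in A}x_ib_i\Big|\lesssim\sqrt u\,\{(\sqrt u+r)(r+v)+\Delta\}\lesssim r^2+uv+\sqrt u\,\Delta.$$

Recall that $\sqrt nr^2\to0$. We have shown that, on $\mathcal E$, $|T_{\rm DEF}|$ exceeds the absolute value of an asymptotically standard normal variable by at most
$$O\{\sqrt n\,(uv+\sqrt u\,\Delta)\}+o_P(1).$$
Part (ii) follows from $uv\le\bar\eta$ and $u\le\bar\eta^{1/2}$. In (i), $v=o(n^{-1/4})$ and Lemma 10 gives $\Delta\lesssim(r+v)^2$, so the excess is $o_P(1)$.

**Part (iii).** Apply Lemma 10 to both regressions with empty exceptional sets. With (11), it shows that $\Delta=O_P(r^2)$, and that $T_{\rm DEF}/\sqrt n$ is within $O_P(r^2)$ of the sample correlation of the errors. By (Z3) for singletons, $\max_i|Z_i^T\delta|=o_P(\sigma)$, so $\mathbb P(\mathcal E)\to1$. Both power statements follow. ∎

**The Gaussian design satisfies (Z1)–(Z3).** Condition (Z1) follows from Gaussian concentration of the $\ell_4$-norm, since $\log p=o(\sqrt n)$.

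For the Gaussian columns $\mathbf Z'$, Theorem 1 of Raskutti et al. (2010) gives
$$\|\mathbf Z'\delta'\|_n\ge\|\delta'\|_2/4-9q\|\delta'\|_1\quad\text{for all }\delta',$$
with probability tending to one. Their column means are at most $2q$ in absolute value with probability tending to one. Centring then shows that, for $\delta=(\delta_1,\delta')$, both $|\delta_1|$ and $\|\mathbf Z'\delta'\|_n$ are at most $\|\mathbf Z\delta\|_n+2q\|\delta\|_1$. This gives (Z2).

For (Z3), fix $I$ with $|I|=k\ge1$. Consider the supremum of $\|\mathbf Z'_I\delta'\|_2$ subject to
$$\sqrt{k\log n}\,\|\delta'\|_2+\sqrt{\log(np)}\,\|\delta'\|_1\le1.$$
Its mean is $O(1)$ by Chevet's inequality, and it is $(k\log n)^{-1/2}$-Lipschitz in $\mathbf Z'_I$. It therefore exceeds its mean by $2$ with probability at most $n^{-2k}$. Take a union bound over $I$. The intercept adds at most $\sqrt k|\delta_1|$. The same arguments cover the design of Theorem 8.

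### A.6 Proof of Corollary 7

For the upper bound, use Theorem 6 when $\eta\log^2n\le b_n$, and Theorems 4 and 5(i) otherwise.

For the lower bound, pass to subsequences. If $\sqrt n\rho\to0$, compare $P^0_\rho$ with $P^0_0\in H(0)$. Otherwise we may assume that $|\rho|\gtrsim n^{-1/2}$, $|\rho|\log n\ll\eta$ and $|\rho|\ll b_n$.

Take $\pi_X=1/2$ and $\pi_Y=\eta/2$ in Lemma 9. If $|\rho|\ll n^{-1/4}$, use the density from the proof of Theorem 1, now with $\mathbf a=e_0+a_0e_1$ and $\mathbf b=e_0-(\rho/a_0)e_1$. If $|\rho|\ll(d/n)^{1/3}$, use the construction for Theorem 5(iii).

In both cases $\|f-1\|_\infty$ and $\|\mathbf b-e_0\|$ are $o(\eta)$, so the lemma applies. As $n\eta\to\infty$, we have $|B|\le\eta n$ with probability tending to one. The mixture thus puts mass $1-o(1)$ on $H(\eta)$. ∎

### A.7 Proof of Theorem 8

**Lower bound.** Repeat the proof of Theorem 5(iii) with $|S|=s$, $\mu=\nu=e_0$, $\tau=|\rho|^{1/2}$ and
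$$\mathbf a=\Big(1,\ \tau\zeta,\ \frac{\tau^2(\zeta^2-1)}{\sqrt2}\Big)^T,\qquad\mathbf b=\Big(1,\ -\operatorname{sgn}(\rho)\,\tau\zeta,\ \frac{\tau^2(\zeta^2-1)}{\sqrt2}\Big)^T.$$
Both variances equal $1-\tau^2$. Now $\mathbb EC(\zeta)=\operatorname{diag}(1,\rho,-\rho^2)$, which replaces $D$, and the fluctuations about it have coefficients $O(|\rho|)$.

The two chi-squared divergences vanish if $n\rho^4\to0$ and $n\rho^2=o(s\log p)$. Both conditions hold when $|\rho|\ll\sqrt{d/n}$.

**Upper bound.** Inequalities (9) and (10) require only $|\rho|\gg r$, and the error term in (9) is $O_P(r)$. It therefore suffices to bound $\inf_\vartheta G$ away from zero.

Let $w_i=\|P_i\hat DQ_i\|/|\hat\rho|$. In Section A.2, $|\sin\phi|$ is the absolute value of the last coordinate of the unit normal to the range of $P$. If $|a_i|\ge2$ this is at least $1/2$, so (5) and $\|J\|\le2w$ give $w_i\ge1/4$. The same holds if $|b_i|\ge2$. Otherwise, evaluating $\hat D$ on the vectors $(-a_i,1,0)$ and $(-b_i,1,0)$ gives
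$$w_i\ge\frac{|a_ib_i+\hat\rho|}{5|\hat\rho|}.$$
Thus $w_i\ge1/10$ whenever $|a_ib_i+\hat\rho|\ge|\hat\rho|/2$.

Given the first $m$ observations, $(a_i,b_i)$ is centred Gaussian. So $\operatorname{Var}(a_ib_i)\ge2(\mathbb Ea_ib_i)^2$, and hence $\mathbb E(a_ib_i+\hat\rho)^2\ge2\hat\rho^2/3$. The fourth moment of a Gaussian quadratic is at most $81$ times its squared second moment. By the Paley–Zygmund inequality, the event $|a_ib_i+\hat\rho|\ge|\hat\rho|/2$ therefore has probability at least $1/324$.

As $\vartheta$ varies, these events have shatter coefficient $e^{O(d)}$, by the bound on sign vectors used in Section A.4. By the Vapnik–Chervonenkis inequality, their empirical frequencies are uniformly at least $1/400$ with probability tending to one. Now (6) bounds $\inf_\vartheta G$ away from zero. ∎
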